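# Competition between foresight and noise in a Schelling-like model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents who all want the same thing can fail to obtain it. In the block model of Grauwin, Bertin, Lemoy and Jensen this failure is described exactly by a link function, but the agents are myopic as well as selfish. Here, we study selfish agents who correctly anticipate each other's moves and choose by a logit rule among infinitely many blocks. We treat all stationary Markov equilibria, in the limit of large block size $H$ and low noise $T$, for any Lipschitz, piecewise monotone utility that makes full blocks sufficiently unattractive. The outcome is governed by $\kappa=H^2T\ln(1/T)$. If $\kappa\to\infty$, every equilibrium maximizes the link function, whatever the discount rate. If $\kappa$ is negligible compared with a vanishing spread of amenities among blocks, the equilibrium utilities fill an explicit interval, determined by a new link function. As the agents' horizon shrinks, this interval collapses onto the highest utility that all agents can enjoy together. In this regime, a short positive horizon removes almost all the inefficiency, in every equilibrium, without altruism or taxes.

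*socioeconomy | statistical physics | rational expectations | segregation | phase transitions*

A particle responds to the forces acting on it now, whereas a person also responds to what others are expected to do next. Solvable models of social dynamics usually leave out this difference. An important example is the version of Schelling's model [1] introduced by Grauwin, Bertin, Lemoy and Jensen [2]. Its selfish agents collectively maximize a link function instead of their total utility, and end up in overcrowded blocks. Known remedies include a tax [2], a minority of altruists [3, 4], restrictions on moves [5] and public investment [6]. The agents of ref. [2] do not anticipate, a limitation noted in ref. [3]. This leaves a basic question open: does the city fail because its agents are selfish, or because they are myopic?

Economic theory suggests both answers. Expectations can make the outcome indeterminate [7]. For a continuum of patient agents, perfect foresight selects the maximizer of a potential [8, 9], which here would be the link function. Finitely many agents moving one at a time can instead coordinate efficiently by backward induction, if moves are irreversible or interests are identical [10, 11], although noise can destroy the influence of individuals [12]. We show that the maximum of the link function and efficient coordination are two regimes of a single model, and we locate the transition between them. In the limit of large blocks and low noise, we find the utilities of all stationary Markov equilibria on both sides of the transition, at every discount rate.

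## Model

The city is a continuum of blocks $s\in[0,1]$, each with $H$ cells, and has mean density $\rho_0\in(0,1)$. An agent living in block $s$ with $n$ residents, itself included, receives utility at rate $u_n+\varepsilon s$, where $u_n=u(n/H)$. The parameter $\varepsilon\in[0,1]$ is a small spread of amenities. The function $u:[0,1]\to[0,1]$ is $K$-Lipschitz, and $[0,1]$ splits into $p$ intervals on each of which $u$ is monotone.

Each agent relocates at rate $1$, cares only about its own utility, and discounts the future at rate $r\ge0$. We measure its horizon by $\lambda=1/(1+r)\in(0,1]$. Myopic agents correspond to $\lambda=0$.

We consider stationary states in which the arrival rate $b_n$ into a given block depends only on its population $n$. Different blocks may have different rates. A resident sees the population rise at rate $b_n$ and fall at rate $n-1$. Let $w_n$ be $1+r$ times the expected discounted utility of the rest of its stay, amenity excluded. Then

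$$w_n=u_n+\lambda\big[b_n(w_{n+1}-w_n)+(n-1)(w_{n-1}-w_n)\big],\qquad 1\le n\le H. \tag{1}$$

A single block has no weight in the city, so an agent's payoffs after its next move do not depend on its present choice. As in dynamic discrete choice theory [13], a mover picks a non-full block with probability proportional to $e^{(w_{n+1}+\varepsilon s)/T}$, where $T>0$ is the noise. It thus takes into account how its own arrival affects later movers. Writing the normalization constant as $\rho_0e^{\bar c/T}$, we obtain

$$b_n=He^{(w_{n+1}-c)/T}\quad(0\le n<H),\qquad b_H=0, \tag{2}$$

with $c=\bar c-\varepsilon s$. We call a vector $w$ satisfying Eqs. (1) and (2) a *solution at level $c$*. The stationary population $N$ of the block has the law $\pi$ given by

$$(n+1)\pi_{n+1}=b_n\pi_n. \tag{3}$$

An *equilibrium* is a number $\bar c$, together with a measurable choice of a solution at level $\bar c-\varepsilon s$ for each block, such that

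$$\int_0^1\mathbb E_s[N]\,ds=\rho_0H. \tag{4}$$

Since $\mathbb E\,b_N=\mathbb E N$, this condition also expresses the normalization of the choice probabilities. A similar equilibrium notion is used in ref. [14]. The mean utility of an equilibrium is

$$U=\frac1{\rho_0H}\int_0^1\mathbb E_s[Nu_N]\,ds .$$

Equilibria exist for all small $T$. For any nonnegative rates, Eq. (1) has a unique solution, which lies in $[0,1]^H$ and is continuous in the rates. Brouwer's theorem therefore gives a solution at every level. It also does so if the rates (2) are truncated from above or below.

The pairs $(c,w)$ solving Eqs. (1) and (2) form a closed set. Hence the least and greatest values $\rho_-(c)$ and $\rho_+(c)$ of $\mathbb EN/H$ at level $c$ are lower and upper semicontinuous, respectively. By the measurable maximum theorem [15], they are attained by solutions depending measurably on $c$. Put $\bar\rho_\pm(\bar c)=\int_0^1\rho_\pm(\bar c-\varepsilon s)\,ds$. Assign the greatest solution to blocks $s\le t$ and the least to the others, and vary $t$. This shows that $\bar c$ is the level of an equilibrium whenever

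$$\bar\rho_-(\bar c)\le\rho_0\le\bar\rho_+(\bar c). \tag{5}$$

The identity $\mathbb E\,b_N=\mathbb EN$ gives $\rho_+(c)\le e^{-1/T}$ for $c\ge2$, and $\rho_-(c)\ge1-e^{-1/T}$ for $c\le-1$. For small $T$, the number $\sup\{\bar c:\bar\rho_+(\bar c)\ge\rho_0\}$ is thus finite, and it satisfies (5) by Fatou's lemma. Moreover, all block levels in any equilibrium lie in $[-2,3]$. We consider only such levels from now on.

## Link functions

For $0<\lambda\le1$, define

$$\ell_\lambda(\rho)=\int_0^\rho u(\sigma)\,d\big(\sigma^{1/\lambda}\big). \tag{6}$$

The link function of ref. [2] is $\ell_1$. As a function of $z=\rho^{1/\lambda}$, $\ell_\lambda$ is continuously differentiable, so its concave hull is differentiable on $(0,1)$. Let $c_\lambda$ be the slope of this hull at $z=\rho_0^{1/\lambda}$. By concavity,

$$\text{all maximizers of }\ \ell_\lambda(\rho)-c\rho^{1/\lambda}\ \text{ are }\ \begin{cases}>\rho_0&\text{if }c<c_\lambda,\\ <\rho_0&\text{if }c>c_\lambda.\end{cases} \tag{7}$$

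We assume that full blocks are unattractive, in the sense that $u(1)<c_1$. Then $c_1$ is the utility that myopic selfish agents obtain at low noise [2].

The highest utility that can be given to all agents together is

$$u^*=\max_{\rho\ge\rho_0}u(\rho).$$

If $\rho_0$ does not exceed the agents' preferred density, then $u^*=\max u$. This is the collective optimum, reached by fully cooperative agents.

**Theorem.** *Fix $u$ and $\rho_0$ as above, with $u(1)<c_1$, and fix $\lambda\in(0,1]$. Let $H\to\infty$, $T\to0$ and $\varepsilon\to0$, and put $\kappa=H^2T\ln(1/T)$.*

*(i) Along any sequence of equilibria, $c_1-o(1)\le U\le u^*+o(1)$. All but a vanishing fraction of the agents have utility $U+o(1)$.*

*(ii) If $\kappa\to\infty$, then $U\to c_1$ along any sequence of equilibria. The distribution of block densities concentrates on the maximizers of $\ell_1(\rho)-c_1\rho$.*

*(iii) If $\varepsilon>0$ and $\kappa/\varepsilon\to0$, the set of equilibrium values of $U$ converges in Hausdorff distance to $[c_\lambda,u^*]$.*

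*Moreover, $c_\lambda\to u^*$ as $\lambda\to0$.*

Since $\varepsilon$ may vanish arbitrarily slowly, the transition takes place at $\kappa$ of order one. Part (iii) includes the case where $T\to0$ is taken first.

The last statement follows directly from (7). If $c>u^*$, the function in (7) decreases on $[\rho_0,1]$, so $c\ge c_\lambda$. If $0\le c<u^*$, choose $\rho_0<a<b\le1$ and $\delta>0$ with $u\ge c+\delta$ on $[a,b]$. The function in (7) is at least $\delta b^{1/\lambda}-(1+\delta)a^{1/\lambda}$ at $b$, and at most $\rho_0^{1/\lambda}$ on $[0,\rho_0]$. For small $\lambda$ its maximizers therefore exceed $\rho_0$, and $c\le c_\lambda$. Parts (i)–(iii) are proved in the next three sections.

As an illustration, take the peaked utility of ref. [2]: $u(\rho)=2\rho$ for $\rho\le1/2$, and $u(\rho)=m+2(1-m)(1-\rho)$ otherwise. Let $0\le m<2/3$ and $\rho_0\le1/2$. Then $u^*=1$ and $c_\lambda=\max_\rho\ell_\lambda(\rho)/\rho^{1/\lambda}$. The maximum is reached where $\int_0^\rho\sigma^{1/\lambda}u'(\sigma)\,d\sigma=0$, which gives

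$$c_\lambda=u(\rho_\lambda),\qquad \rho_\lambda=\frac12\Big(\frac{2-m}{1-m}\Big)^{\lambda/(1+\lambda)}. \tag{8}$$

For $m=0$, myopic agents obtain $2-\sqrt2\approx0.586$. So do arbitrarily patient agents in regime (ii). In regime (iii), every equilibrium gives more than $0.93$ at $\lambda=0.1$, and more than $0.99$ at $\lambda=0.01$. The myopic model is thus a singular limit.

The scale $\kappa$ can be understood informally. A pioneer enters an empty block only if it expects a rush, with arrivals at a rate of order $H/T$ or more. The rush pays only if it stops before the block is overcrowded. Stopping it abruptly requires the value of entering to drop by about $T\ln(1/T)$ from one entrant to the next. One extra resident lowers the utility by about $1/H$, for a time $1/H$ until the next departure. The ratio of the required drop to this available drop is $\kappa$.

## General bounds

We write $x_n=w_n-c$ and $d_n=w_{n+1}-w_n$, with $x_0=d_0=d_H=0$, and $t_-=\max(-t,0)$. Constants $C$ depend only on $u,\rho_0,\lambda$. All estimates are uniform over blocks and solutions. Equation (1) reads

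$$b_nd_n-(n-1)d_{n-1}=(w_n-u_n)/\lambda . \tag{9}$$

Subtracting consecutive equations gives, for $1\le n<H$,

$$u_{n+1}-u_n=d_n+\lambda\big[nd_n-(n-1)d_{n-1}\big]+\lambda b_n\big[d_n-d_{n+1}e^{d_{n+1}/T}\big]. \tag{10}$$

**Lemma 1.** *Every solution satisfies $d_n\ge-K/H$ and $b_n(d_n)_-\le C_1:=K+1/\lambda$. The sequence $w$ has at most $p$ maximal strictly decreasing runs.*

*Proof.* Choose $n$ minimizing $d_n$, and suppose $d_n<0$. Since $de^{d/T}\ge d$ for every real $d$, both brackets in (10) are nonpositive. Hence $d_n\ge u_{n+1}-u_n\ge-K/H$. The second bound now follows from (9).

Let $w_i>\dots>w_j$ be a maximal decreasing run. Equation (9) at its two ends gives $u_i>w_i>w_j>u_j$. If the next run starts at $i'$, then $u_{i'}>w_{i'}\ge w_j>u_j$. So $u$ falls across each run and rises between runs, which allows at most $p$ runs. ∎

Equations (2) and (3) give $\mathbb E[Ne^{-x_N/T}]\le H$. Using also that the entropy of $\pi$ is at most $\ln(H+1)$, we have

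$$\mathbb E\,b_N\le H,\qquad \mathbb E[N(x_N)_-]\le TH,\qquad \mathbb E\ln(1/\pi_N)\le H. \tag{11}$$

The same equations give, for $j<n$,

$$\sum_{k=j+1}^n x_k=T\ln\frac{\pi_n}{\pi_j}+T\sum_{k=j+1}^n\ln\frac kH, \tag{12}$$

where the last sum lies in $[-H,0]$. Finally, $x_{n+1}=T\ln(b_n/H)\le Tb_n/H$, so Lemma 1 yields

$$nx_n\le Tb_n+K\qquad(n<H). \tag{13}$$

Let $F_n=\sum_{k=1}^n(u_k-c)$, so that $F_n/H=\ell_1(n/H)-cn/H+O(1/H)$. We first show that a block rarely stays below a population with a much higher value of $F$.

**Lemma 2.** $\ \mathbb E\big[\max_{n\ge N}F_n-F_N\big]\le3TH+K+3$.

*Proof.* For $1\le k<H$ we have $b_{k-1}=b_ke^{-d_k/T}$, hence $b_kd_k\ge T(b_k-b_{k-1})$. Also $(k-1)d_{k-1}=kx_k-(k-1)x_{k-1}-x_k$. Summing (9) over $j<k\le n$, with $n<H$, gives

$$F_n-F_j\le(1-\lambda)\sum_{k=j+1}^nx_k+\lambda(nx_n-Tb_n)+\lambda(Tb_j-jx_j).$$

By (12) and (13), this is at most $T\ln(1/\pi_j)+K+Tb_j+j(x_j)_-$. Allowing $n=H$ adds at most $3$. Take $j=N$ and use (11). ∎

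*Proof of part (i).* Suppose that $\bar c\le c'<c_1$ along a subsequence. Let $\sigma$ be the smallest maximizer of $\ell_1(\rho)-c'\rho$. By (7), we can fix $\rho'\in(\rho_0,\sigma)$. There is $\gamma>0$ such that $F_{\lfloor\sigma H\rfloor}-F_n\ge\gamma H$ for large $H$, all $n\le\rho'H$ and all $c\le c'$. Lemma 2 then gives $\mathbb P(N\le\rho'H)\to0$ in every block, contradicting (4). Thus $\bar c\ge c_1-o(1)$.

In particular, all block levels eventually exceed $u(1)+\eta$, where $\eta=(c_1-u(1))/2$. If $b_{H-1}>H$, then $w_H>c$, and (9) at $n=H$ gives $d_{H-1}\le-\eta/H$. Lemma 1 then gives $b_{H-1}\le C_1H/\eta$. In all cases,

$$b_{H-1}\le CH,\qquad x_H\le CT. \tag{14}$$

Together with (11) and (13), this shows that $\mathbb E[N|x_N|]=o(H)$.

To pass from $w$ to $u$, set $J_n=n(n+1)\pi_{n+1}d_n$, with $J_0=J_H=0$. Equations (3) and (9) give $n\pi_n(w_n-u_n)=\lambda(J_n-J_{n-1})$. Multiplying by $u_n-c$ and summing by parts, we find

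$$\mathbb E\big[N(u_N-c)^2\big]\le3\,\mathbb E[N|x_N|]+\frac KH\sum_n|J_n| .$$

Lemma 1 and the identity $d_n=2x_{n+1}-(x_n+x_{n+1})$ give, for $1\le n<H$,

$$|d_n|\le K/H+2|x_{n+1}|+Te^{-(x_n+x_{n+1})/T}.$$

Since $n(n+1)\pi_{n+1}e^{-(x_n+x_{n+1})/T}=H^2\pi_{n-1}$, it follows that

$$\sum_n|J_n|\le KH+2H\,\mathbb E[N|x_N|]+TH^2=o(H^2).$$

Hence $\mathbb E[N(u_N-c)^2]=o(H)$. All but a vanishing fraction of the agents therefore have utility $\bar c+o(1)$, and

$$U=\bar c+o(1). \tag{15}$$

For $0<\delta<\rho_0$, Eq. (4) forces a fraction at least $\delta/\rho_0$ of the agents to live at densities above $\rho_0-\delta$. So $\bar c\le\max_{\rho\ge\rho_0-\delta}u(\rho)+o(1)$. Letting $\delta\to0$ completes the proof. ∎

## Individual regime

Assume $\kappa\to\infty$. Then $T\ge H^{-3}$ eventually, so $\ln(1/T)\le3\ln H$ and $H^2T\ln H\to\infty$. We first show that a rush cannot stop abruptly.

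**Lemma 3.** *Fix $\delta\in(0,1)$. For large $H$, if $\delta H\le k<H$ and $Tb_{k-1}\ge\delta H$, then $d_k\ge-\delta T$.*

*Proof.* Suppose $d_k=-\mu T$ with $\mu>\delta$. Lemma 1 at $k-1$ and at $k$ gives

$$(d_{k-1})_-\le\frac{C_1T}{\delta H},\qquad \mu e^{-\mu}\le\frac{C_1}{\delta H}.$$

The second inequality forces $\mu\ge\frac12\ln H$ for large $H$. Since $de^{d/T}\ge-T/e$ for every $d$, the last bracket of (10) at $n=k$ is then negative. Therefore

$$-\frac KH\le\lambda\big[kd_k-(k-1)d_{k-1}\big]\le\lambda T\Big[-\frac\delta2H\ln H+\frac{C_1}\delta\Big].$$

This contradicts $H^2T\ln H\to\infty$. ∎

We can now prove the counterpart of Lemma 2.

**Lemma 4.** *In every block of an equilibrium, $\mathbb E\big[\max_{j\le N}F_j-F_N\big]=o(H)$.*

*Proof.* With probability at least $1-(H+1)e^{-H}-\sqrt T$, we have $\pi_N\ge e^{-H}$ and $b_N\le H/\sqrt T$. The complementary event contributes $o(H)$. Fix such a value of $N$ and put $n=\min(N,H-1)$. By (12) and (14), for large $H$,

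$$Tb_n\le H\sqrt T,\qquad \sum_{k=j+1}^nx_k\ge-3TH\quad\text{for all }j<n. \tag{16}$$

Thus $F_j-F_n\le S+3TH$, where $S=\sum_{k=j+1}^n(w_k-u_k)$. It suffices to show that $S\le C\delta H$ for each fixed $\delta\in(0,1)$ and large $H$. Discarding at most $\delta H+1$ terms, we may assume $\delta H\le j<n$.

*Reduction to moderate rates.* Let $a$ be the largest index in $[j,n]$ with $\lambda Tb_a\ge H$, or $a=j$ if there is none. In both cases $a<n$, and the terms of $S$ with $k\le a$ sum to at most $\lambda Tb_a$. Hence

$$S\le\lambda Tb_n+\sum_{k=a+1}^ne_k,\qquad e_k=w_k-u_k-\lambda T(b_k-b_{k-1}).$$

We have $Tb_k\le3H/\lambda$ for $a\le k\le n$. This follows from the choice of $a$ when $k>a$, and from Lemma 3 at $a+1$ when $k=a$. So $x_k\le T\Lambda$ for $a<k\le n+1$, where $\Lambda=\ln(3/(\lambda T))$. Note that $\Lambda\to\infty$, $\Lambda=O(\ln H)$ and $T\Lambda\to0$.

Call $k\in(a,n]$ *low* if $x_k<-T\Lambda/\delta$. By (16) with $j=a$, at most $2\delta H$ indices are low. For the other indices, $x_k$ lies in the band $[-T\Lambda/\delta,T\Lambda]$, whose width is at most $2T\Lambda/\delta$.

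*Steep rises.* If $d_k>\delta T$, then $e_k\le1$. By Lemma 1, $w$ has at most $p+1$ nondecreasing stretches. Each contains at most $2\Lambda/\delta^2$ steep rises that start inside the band. Including the low indices, steep rises therefore contribute at most $3\delta H$ for large $H$.

*Other steps.* For the remaining $k$, Eq. (9) gives

$$e_k\le H(d_{k-1})_-+B_k,\qquad B_k=b_kd_k-T(b_k-b_{k-1})\ge0 .$$

Each term $H(d_{k-1})_-$ is at most $K$. The low indices and $k=a+1$ thus contribute at most $K(2\delta H+1)$ to the sum of these terms. For the other indices, any descent from $x_{k-1}$ to $x_k$ lies inside the band. Their total contribution is at most $2pHT\Lambda/\delta=o(H)$.

It remains to sum the $B_k$. If $|d_k|\le\delta T$, the inequality $t-1+e^{-t}\le|t|\,|1-e^{-t}|$ gives $B_k\le\delta T|b_k-b_{k-1}|$. On $[a,n]$, the sequence $Tb_k$ is bounded by $3H/\lambda$ and has at most $2p+1$ monotone stretches. These terms therefore sum to at most $C\delta H$.

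If $d_k<-\delta T$, then $B_k\le T(b_{k-1}-b_k)$, and $Tb_{k-1}<\delta H$ by Lemma 3. Such terms sum to at most $\delta H$ in each of the at most $p$ decreasing runs. Altogether, $S\le C\delta H$. ∎

*Proof of part (ii).* Lemmas 2 and 4 give

$$\mathbb E\big[\max_nF_n-F_N\big]=o(H). \tag{17}$$

Suppose that $\bar c-\varepsilon\ge c'>c_1$ along a subsequence. Let $\sigma$ be the largest maximizer of $\ell_1(\rho)-c'\rho$. By (7), we can fix $\rho'\in(\sigma,\rho_0)$. There is $\gamma>0$ such that $F_{\lfloor\sigma H\rfloor}-F_n\ge\gamma H$ for large $H$, all $n\ge\rho'H$ and all $c\ge c'$. Equation (17) then gives $\mathbb P(N\ge\rho'H)\to0$ in every block, contradicting (4).

With part (i), we conclude that $\bar c\to c_1$ and $U\to c_1$. The concentration of the densities follows from (17). ∎

## Collective regime

Assume $\kappa/\varepsilon\to0$, and set $M=H/(\lambda T)$ and $\theta=T\ln M$. Eventually $T\le H^{-2}$, so $T\le\theta=O(T\ln(1/T))$ and $H^2\theta/\varepsilon\to0$. In particular $H\theta\to0$.

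For arbitrary nonnegative rates, Eq. (9) and $0\le w\le1$ give $\lambda b_n|d_n|\le H$ and $|d_n|\le1$. Consequently,

$$b_n\ge HM\ \Rightarrow\ |d_n|\le\theta/H,\qquad\quad b_n\le H/M\ \Rightarrow\ b_n|d_n|\le\theta. \tag{18}$$

Under Eq. (2), the first case applies when $x_{n+1}\ge\theta$, and the second when $x_{n+1}\le-\theta$.

The next lemma is the backward induction step, in the spirit of refs. [10, 11]. A small surplus at one population makes all smaller populations attractive.

**Lemma 5.** *If $x_n\ge2\theta$, then $x_k\ge\theta$ for $1\le k\le n$, and $\mathbb P(N<n)\le1/M$. This remains true if some rates are larger than in Eq. (2).*

*Proof.* If $x_{k+1},\dots,x_n\ge\theta$, then (18) gives $x_k\ge2\theta-(n-k)\theta/H\ge\theta$. The first claim follows by downward induction. Equation (3) then gives $\pi_k\le\pi_{k+1}/M$ for $k<n$, and we sum over $k$. ∎

Call a level $c$ *resonant* if $|u_n-c|\le3H\theta$ for some $1\le n\le H$. The fraction of blocks with a resonant level is at most $6H^2\theta/\varepsilon=o(1)$. In all other blocks, arrivals that bring no surplus cannot appreciably harm the residents.

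**Lemma 6.** *Let $c$ be nonresonant and $n\ge1$. Suppose that Eq. (1) holds and that, for all $k\ge n$, $x_k<2\theta$ and $b_k$ is given by Eq. (2). Then $b_kd_k\ge-\theta$ for all $k\ge n$.*

*Proof.* If $b_kd_k<-\theta$, then $k<H$ and $x_k>x_{k+1}>-\theta$, by (18). Let $j\ge k+1$ be the largest index such that $x_k,\dots,x_j$ all exceed $-\theta$. Then $|x_j|\le2\theta$, $|d_{j-1}|\le3\theta$ and $b_j|d_j|\le\theta$. Equation (9) at $j$ gives
$$|u_j-c|\le2\theta+\theta+3(H-1)\theta=3H\theta,$$
so $c$ is resonant. ∎

The link function $\ell_\lambda$ appears when Eq. (1) is integrated. Define

$$P_0=0,\qquad P_1=1,\qquad P_n=P_{n-1}\Big(1+\frac1{\lambda(n-1)}\Big)\quad(n\ge2),$$

and $\omega_n=P_n-P_{n-1}$. Then $\omega_n=P_n/(1+\lambda(n-1))\ge P_n/H$. Multiplying Eq. (1) at $k$ by $\omega_k$ and summing gives

$$P_nx_n-P_jx_j=\sum_{k=j+1}^n\omega_k\,(u_k-c+\lambda b_kd_k). \tag{19}$$

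For a fixed number $c'$, let $n'$ maximize $G_n=\sum_{k=1}^n\omega_k(u_k-c')$ over $0\le n\le H$. Since $P_n$ is proportional to $\Gamma(n+1/\lambda)/\Gamma(n)$, we have $P_{\lfloor\rho H\rfloor}/P_H\to\rho^{1/\lambda}$ uniformly. Hence $G_{\lfloor\rho H\rfloor}/P_H\to\ell_\lambda(\rho)-c'\rho^{1/\lambda}$ uniformly, and (7) yields

$$\liminf\frac{n'}H>\rho_0\ \text{ if }c'<c_\lambda,\qquad\limsup\frac{n'}H<\rho_0\ \text{ if }c'>c_\lambda. \tag{20}$$

*Proof of part (iii): the lower bound.* Suppose that $\bar c\le c'-\delta$ along a subsequence, with $c'<c_\lambda$ and $\delta>0$. In a nonresonant block, let $j$ be the largest index with $x_j\ge2\theta$, or $j=0$ if there is none. If $j<n'$, then Lemma 6 and Eq. (19) give

$$2\theta P_{n'}>P_{n'}x_{n'}\ge G_{n'}-G_j+(\delta-\theta)(P_{n'}-P_j)\ge(\delta-\theta)\frac{P_{n'}}H .$$

This is impossible because $H\theta\to0$. So $j\ge n'$, and Lemma 5 gives $\mathbb EN\ge(1-1/M)\,n'$. This holds in all but a vanishing fraction of the blocks, so (20) contradicts (4). Hence $\bar c\ge c_\lambda-o(1)$.

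*Proof of part (iii): every value is attained.* Fix $\bar c\in(c_\lambda,u^*)$. We verify condition (5) for large $H$ by constructing a sparse solution and a dense solution. Choose $c'>c_\lambda$, $\rho''\in(\rho_0,1]$ and $\delta>0$ such that, with $n''=\lfloor\rho''H\rfloor$, all block levels eventually satisfy

$$c'+\delta\le c\le u_{n''}-\delta .$$

For the sparse solution, replace $b_k$ by $\min(b_k,H/M)$ for $k\ge n'$, and take a solution of the truncated system. We claim that $x_{n'}<2\theta$. Otherwise $n'\ge1$, and (9) and (18) give $u_{n'}\ge w_{n'}-2\theta\ge c$. But the maximality of $G_{n'}$ gives $u_{n'+1}\le c'$, so $u_{n'}\le c'+K/H<c$. This proves the claim.

For $n>n'$, Eq. (19) now gives

$$P_nx_n\le2\theta P_{n'}+G_n-G_{n'}-(\delta-\theta)(P_n-P_{n'})\le P_n\Big(2\theta-\frac{\delta-\theta}H\Big).$$

Thus $x_n\le-\theta$ for all $n>n'$. The truncation is inactive, and we have a true solution. By (3), it satisfies $\mathbb P(N>n')\le H/M\to0$. Equation (20) then gives $\bar\rho_-(\bar c)<\rho_0$.

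For the dense solution, let $c$ be nonresonant. Replace $b_k$ by $\max(b_k,HM)$ for $k<n''$, and take a solution of this system. Suppose that $x_k<2\theta$ for all $k\ge n''$. Lemma 6, together with (9) and (18), would give $x_{n''}\ge\delta-2\theta$, a contradiction for large $H$. So $x_n\ge2\theta$ for some $n\ge n''$. By Lemma 5 the truncation is inactive and $\mathbb EN\ge(1-1/M)\,n''$. Hence $\bar\rho_+(\bar c)>\rho_0$.

Each $\bar c\in(c_\lambda,u^*)$ is therefore an equilibrium level for large $H$. Part (iii) follows from this, the lower bound, part (i) and Eq. (15). If $c_\lambda=u^*$, the existence of equilibria takes the place of the construction. ∎

## Link to the original block model

Apart from foresight, our setting differs from that of ref. [2] in three ways. The number of blocks is infinite from the start, blocks may differ slightly in their amenities, and a mover compares all blocks instead of inspecting one vacant cell.

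For myopic agents, these changes do not affect the low-noise phase diagram. Setting $\lambda=0$ gives $w=u$ and

$$\pi_n\propto\frac{H^n}{n!}\,e^{F_n/T}.$$

This is the Gibbs weight of the link function, and only its entropy term differs from that of ref. [2]. Equation (17) then holds for all $\kappa$, by (11) and (12). The transition found here is thus due to foresight.

For forward-looking agents, the changes have a definite role. The amenities serve only to make resonant levels rare in part (iii), and parts (i) and (ii) also hold for identical blocks. The comparison of all blocks is what permits fast rushes. If a mover inspects one cell at a time, arrival rates are bounded as $T\to0$, and our theorem does not cover that rule.

The guarantee $U\ge c_\lambda-o(1)$ of part (iii) does survive if movers choose among all vacant cells, so that the factor $H$ in Eq. (2) becomes $H-n$. With $\theta=T\ln(HM)$, Lemmas 5 and 6 and the lower bound on $\bar c$ are unchanged. The relations $\mathbb E[N(w_N-u_N)]=0$ and $\mathbb E[N(x_N)_-]\le TH$ still hold, and give $U\ge\bar c-\varepsilon-T/\rho_0$.

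## Conclusion

The link function was introduced to describe agents who react only to the present. We have shown that, when $\kappa\to\infty$, it also determines every stationary Markov equilibrium of agents who anticipate. This resembles the selection of potential maximizers under perfect foresight [8, 9], and the determination of city sizes along the growth path of a new city [16]. Here, however, each agent accounts for its own influence on the others, and the result holds at every discount rate. In this regime no amount of patience helps, and the failure of the city must be attributed to selfishness.

When $\kappa/\varepsilon\to0$, agents can detect the effect of one additional neighbor, and the diagnosis changes. The optimum can then be sustained in equilibrium at every horizon. The worst equilibrium is described by the link function $\ell_\lambda$, which interpolates between the individual outcome at $\lambda=1$ and the collective one as $\lambda\to0$. Long horizons leave room for self-fulfilling fears that a block will empty. Short horizons remove these fears while still letting pioneers count on being followed.

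The crossover between the two regimes remains to be described, as do equilibria that depend on time or history and cities with agents of several colors.

## References

1. Schelling TC (1971) *Journal of Mathematical Sociology* **1**, 143–186.
2. Grauwin S, Bertin E, Lemoy R, Jensen P (2009) *Proceedings of the National Academy of Sciences* **106**, 20622–20626.
3. Jensen P, Matreux T, Cambe J, Larralde H, Bertin E (2018) *Physical Review Letters* **120**, 208301.
4. Garnier-Brun J, Zakine R, Benzaquen M (2024) Hydrodynamics of cooperation and self-interest in a two-population occupation model. arXiv:2412.14996.
5. Su G, et al. (2020) Intriguing effects of underlying star topology in Schelling's model with blocks. arXiv:2005.01504.
6. Gairing M, Vetta A, Zhao Z (2026) Cities at play: improving equilibria in urban neighbourhood games. arXiv:2601.08642.
7. Krugman P (1991) *Quarterly Journal of Economics* **106**, 651–667.
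8. Matsui A, Matsuyama K (1995) *Journal of Economic Theory* **65**, 415–434.
9. Hofbauer J, Sorger G (1999) *Journal of Economic Theory* **85**, 1–23.
10. Gale D (1995) *Economic Theory* **5**, 1–18.
11. Lagunoff R, Matsui A (1997) *Econometrica* **65**, 1467–1477.
12. Levine DK, Pesendorfer W (1995) *American Economic Review* **85**, 1160–1170.
13. Rust J (1987) *Econometrica* **55**, 999–1033.
14. Yang P, Iyer K, Frazier P (2017) Mean field equilibria for resource competition in spatial settings. arXiv:1707.07919.
15. Aliprantis CD, Border KC (2006) *Infinite Dimensional Analysis*, 3rd ed. (Springer), Theorem 18.19.
16. Henderson JV, Venables AJ (2009) *Review of Economic Dynamics* **12**, 233–254.
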